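\documentclass[a4paper,12pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{A short proof of the asymptotic covariance formula for the pseudo best estimator on a lattice}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a regression model with stationary errors on a square lattice, the pseudo best estimator (PBE) is the generalized least squares estimator computed from a working covariance matrix. Hirano (2012) found its asymptotic covariance matrix when the working covariance is a product of two autoregressive covariances. We give a short, self-contained proof of this theorem. Away from the boundary of the sampling region, the matrices in the covariance of the PBE coincide exactly with Toeplitz matrices, and the boundary is handled by counting its sites. The proof needs no prediction coefficients, no matrix factorization and no earlier limit theorem for generalized least squares. It also shows that separability and axial symmetry can be dispensed with.
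\end{abstract}

\section{Introduction}

The generalized least squares estimator (GLSE) is difficult to use for large spatial data sets, since the covariance matrix of the errors is usually unknown and is costly to invert. Replacing this matrix by a convenient working matrix gives the pseudo best estimator (PBE). The notion is due to Rozanov (see Ibragimov and Rozanov 1978, Section 7.3, and the survey of Ginovyan 2026). Its asymptotic behavior was studied by Holevo (1971) in continuous time and by Amemiya (1973) and Engle (1974) for time series.

For a planar lattice and a separable autoregressive working covariance, Hirano (2012; Theorem 4) expressed the asymptotic covariance matrix of the PBE as a product of three spectral integrals. His proof is the only one of this statement that we know. It takes the two outer factors from a theorem of Yajima and Matsuda (2008) on the GLSE. For the middle factor, it brackets the ratio of the true and working spectral densities between trigonometric polynomials and treats each lag separately. That step requires an inductive bound on multistep prediction coefficients, triangular factorizations of the inverse autoregressive covariance matrices, and an expansion of their Kronecker product, with four cases according to the signs of the lag.

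The contribution of this paper is a proof that obtains all three factors from one exact identity. Let $g$ be the working spectral density and let $T(\psi)$ be the Toeplitz matrix of a function $\psi$. Because $1/g$ is a trigonometric polynomial, the matrices
\[
T(g)^{-1}T(\psi)T(g)^{-1}\quad\text{and}\quad T(\psi/g^2)
\]
have the same entry at every pair of interior sites. An $N\times N$ square has only $O(N)$ other sites, and the assumptions make the regressors negligible there. The inverse matrices thus disappear from the problem. What remains is the convergence that defines the regression spectral measure.

The ingredients have precedents. The exact form of the interior columns of $T(g)^{-1}$, which is the first step of our Lemma~\ref{lem1}, appears in Shaman (1975) for autoregressive time series and in Guinness and Ipsen (2015; Lemma 1) for Gaussian Markov random fields. Lemma~\ref{lem2}, the neglect of end terms, and the approximation of a continuous spectral density by autoregressive ones belong to the classical time series theory (Grenander and Rosenblatt 1957; Anderson 1971, Chapter 10). What we add is to use the interior columns on both sides of $T(\psi)$ at once, so that no boundary entry has to be computed. Both lemmas are proved in full. Apart from elementary analysis, we rely only on the Weierstrass approximation theorem and on the Herglotz theorem, which is needed to state the result.

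Section 2 describes the model and the PBE. Section 3 states the theorem and an extension, and Section 4 concludes. Appendix A contains the two lemmas, and Appendix B deduces the theorems from them.

\section{Linear regression model and the pseudo best estimator}

On the square $P_N=\{1,\ldots,N\}^2$ we observe
\[
y_{\bm t}=X_{\bm t}'\bm\beta+\epsilon_{\bm t},
\]
where the regressors $X_{\bm t}=(x_{\bm t,1},\ldots,x_{\bm t,p})'\in\mathbb R^p$ are nonrandom and $\bm\beta\in\mathbb R^p$ is unknown. Write $\Pi=(-\pi,\pi]$ and $e_{\bm h}(\bm\lambda)=\exp(i\bm h'\bm\lambda)$ for $\bm h\in\mathbb Z^2$. The errors form a real, centered, stationary random field with spectral density $f$, so that
\[
E[\epsilon_{\bm s}\epsilon_{\bm t}]=\int_{\Pi^2}e_{\bm t-\bm s}(\bm\lambda)f(\bm\lambda)\,d\bm\lambda .
\]
Listing the sites lexicographically, we write the model as $\bm y=X\bm\beta+\bm\epsilon$ and put $\Sigma=E[\bm\epsilon\bm\epsilon']$.

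The working spectral density is $g(\bm\lambda)=g_1(\lambda_1)g_2(\lambda_2)$, where
\[
g_j(\lambda_j)=\frac{\sigma_j^2}{2\pi|\phi_j(e^{-i\lambda_j})|^2}\qquad(j=1,2)
\]
is the density of a causal autoregression. That is, $\sigma_j^2>0$ and $\phi_j$ is a real polynomial with $\phi_j(0)=1$ and no zero in the closed unit disc. The working covariance matrix $\tilde\Sigma$ has $(\bm s,\bm t)$ entry $\int_{\Pi^2}e_{\bm t-\bm s}\,g\,d\bm\lambda$, so it is the Kronecker product of the two autoregressive covariance matrices. The PBE is
\[
\hat{\bm\beta}_{PBE}=(X'\tilde\Sigma^{-1}X)^{-1}X'\tilde\Sigma^{-1}\bm y .
\]
The GLSE has $\Sigma$ in place of $\tilde\Sigma$.

We use just one property of $g$. If $q$ is the larger of the degrees of $\phi_1$ and $\phi_2$, there are constants $c_{\bm h}$ such that
\begin{equation}
\frac1g=\sum_{|h_1|,|h_2|\le q}c_{\bm h}e_{\bm h}>0\quad\text{on }[-\pi,\pi]^2. \label{poly}
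\end{equation}

\section{Asymptotic properties of $\hat{\bm\beta}_{PBE}$}

Let
\[
a_{jk}^{(N_1,N_2)}(\bm h)=\sum_{\bm t}x_{\bm t+\bm h,j}\,x_{\bm t,k},
\]
summed over those $\bm t$ for which both $\bm t$ and $\bm t+\bm h$ lie in $\{1,\ldots,N_1\}\times\{1,\ldots,N_2\}$. The $j$th column $\bm x_j$ of $X$ then has $\|\bm x_j\|^2=a_{jj}^{(N,N)}(\bm0)$. Put
\[
D_{N^2}=\operatorname{diag}(\|\bm x_1\|,\ldots,\|\bm x_p\|).
\]
The following assumptions carry the labels they have in Hirano (2012). They are imposed for all $j,k\in\{1,\ldots,p\}$ and $\bm h\in\mathbb Z^2$, and limits are taken as $N\to\infty$.
\begin{itemize}
\item[(a)] $\|\bm x_j\|^2\to\infty$.
\item[(b)] $a_{jj}^{(N+h_1,N+h_2)}(\bm0)/a_{jj}^{(N,N)}(\bm0)\to1$.
\item[(c)] The ratio $a_{jk}^{(N,N)}(\bm h)/(\|\bm x_j\|\|\bm x_k\|)$ is defined for large $N$ and has a limit $\rho_{jk}(\bm h)$. We write $R(\bm h)=(\rho_{jk}(\bm h))$.
\item[(d)] $R(\bm0)$ is invertible.
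\item[(f)] On $[-\pi,\pi]^2$, $f$ is continuous and positive.
\item[(g)] $N\max_{\bm t\in P_N}x_{\bm t,j}^2/\|\bm x_j\|^2\to0$.
\item[(h)] $f$ is even in each of its two variables.
\end{itemize}
The missing label (e) refers to an invertible unilateral moving average representation of the errors, which we never assume.

As a limit of sample autocorrelation functions, $R$ is nonnegative definite on $\mathbb Z^2$. By the Herglotz theorem, there is therefore a finite measure $M$ on $\Pi^2$, with Hermitian positive semidefinite $p\times p$ matrices as values, such that
\[
R(\bm h)=\int_{\Pi^2}e_{\bm h}\,dM\qquad(\bm h\in\mathbb Z^2).
\]
This is the regression spectral measure.

\begin{theorem}[Hirano 2012; Theorem 4]\label{thm1}
If {\rm(a)--(d)} and {\rm(f)--(h)} hold, then
\begin{equation}
\begin{split}
&\lim_{N\to\infty}D_{N^2}E\bigl[(\hat{\bm\beta}_{PBE}-\bm\beta)(\hat{\bm\beta}_{PBE}-\bm\beta)'\bigr]D_{N^2}\\
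&\qquad=(2\pi)^2\left(\int_{\Pi^2}\frac1g\,dM\right)^{-1}\left(\int_{\Pi^2}\frac f{g^2}\,dM\right)\left(\int_{\Pi^2}\frac1g\,dM\right)^{-1}.
\end{split}\label{main}
\end{equation}
\end{theorem}

Let $\mathcal C$ be the set of continuous complex functions on $[-\pi,\pi]^2$ whose values agree on opposite edges, that is, the continuous functions on the torus. The proof in Appendix B does not use (a) or (b), and it uses (f) and (h) only because they imply $f\in\mathcal C$. A few more lines give the following extension, which is not needed for Theorem~\ref{thm1}.

\begin{theorem}\label{thm2}
Assume {\rm(c)}, {\rm(d)} and {\rm(g)}. Then \eqref{main} holds whenever the true and working spectral densities $f$ and $g$ are positive and belong to $\mathcal C$.
\end{theorem}

Taking $g=f$ shows that the asymptotic covariance matrix of the GLSE is $(2\pi)^2(\int_{\Pi^2}f^{-1}dM)^{-1}$. This is the formula of Yajima and Matsuda (2008), quoted as Theorem 1 in Hirano (2012), now without assumption (e). It applies to the isotropic Mat\'ern covariance functions, for which Hirano (2012) could not give theoretical efficiencies relative to the GLSE. Indeed, these covariances are summable on $\mathbb Z^2$, so $f\in\mathcal C$, and $f$ is positive because it is the periodization of a positive continuous density on $\mathbb R^2$.

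\section{Conclusion and future studies}

We have derived the asymptotic covariance matrix of the PBE from an exact identity at the interior sites and a count of the remaining sites. Separability makes the PBE fast to compute, but it plays no part in the limit formula.

Our estimate of the boundary terms requires $f$ to be bounded and $g$ to be bounded away from zero. It therefore does not cover strongly dependent errors or working densities with zeros, and these cases would need a finer estimate.

\renewcommand{\theequation}{A.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix A : Technical Lemmas}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $*$ for the conjugate transpose. The functions $e_{\bm t}$ are orthonormal for the inner product $\langle F,G\rangle=(2\pi)^{-2}\int_{\Pi^2}F\bar G\,d\bm\lambda$. For $\psi\in\mathcal C$, define
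\[
T(\psi)=\bigl(\langle\psi e_{\bm t},e_{\bm s}\rangle\bigr)_{\bm s,\bm t\in P_N}.
\]
Thus $\Sigma=(2\pi)^2T(f)$ and $\tilde\Sigma=(2\pi)^2T(g)$. To a vector $u\in\mathbb C^{P_N}$ attach the function $\hat u=\sum_{\bm t\in P_N}u_{\bm t}e_{\bm t}$. Then
\begin{equation}
u^*T(\psi)v=\langle\psi\hat v,\hat u\rangle,\qquad\langle\hat u,\hat u\rangle=\|u\|^2. \label{form}
\end{equation}
In particular, $T(g)$ is Hermitian and $u^*T(g)u\ge(\min g)\|u\|^2$. This and the Cauchy--Schwarz inequality give, for every $N$,
\begin{equation}
\|T(g)^{-1}\|\le\frac1{\min g},\qquad\|T(\psi)\|\le\max|\psi|. \label{norm}
\end{equation}
Finally, let $Z=XD_{N^2}^{-1}$. Its $p$ columns are unit vectors, so $\|Z\|\le\sqrt p$.

\begin{lemma}\label{lem1}
Let $g$ satisfy \eqref{poly}, let $N>2q$ and put $I_N=\{q+1,\ldots,N-q\}^2$. For $\psi\in\mathcal C$ and $\bm s,\bm t\in I_N$, the matrices $T(g)^{-1}T(\psi)T(g)^{-1}$ and $T(\psi/g^2)$ have the same $(\bm s,\bm t)$ entry.
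\end{lemma}

\begin{proof}
For $\bm t\in I_N$, every index $\bm t+\bm h$ in $e_{\bm t}/g=\sum_{\bm h}c_{\bm h}e_{\bm t+\bm h}$ lies in $P_N$. Hence $e_{\bm t}/g=\hat v^{\bm t}$ for a vector $v^{\bm t}\in\mathbb C^{P_N}$. For each $\bm r\in P_N$, coordinate $\bm r$ of $T(g)v^{\bm t}$ is $\langle g\hat v^{\bm t},e_{\bm r}\rangle=\langle e_{\bm t},e_{\bm r}\rangle$. So $v^{\bm t}$ is column $\bm t$ of the Hermitian matrix $T(g)^{-1}$. By \eqref{form}, the $(\bm s,\bm t)$ entry of $T(g)^{-1}T(\psi)T(g)^{-1}$ is therefore
\[
(v^{\bm s})^*T(\psi)v^{\bm t}=\langle\psi e_{\bm t}/g,\,e_{\bm s}/g\rangle=\langle(\psi/g^2)e_{\bm t},\,e_{\bm s}\rangle. \qedhere
\]
\end{proof}

\begin{lemma}\label{lem2}
Under {\rm(c)}, $Z'T(\psi)Z\to\int_{\Pi^2}\psi\,dM$ for every $\psi\in\mathcal C$.
\end{lemma}

\begin{proof}
The $(j,k)$ entry of $Z'T(e_{\bm h})Z$ is the ratio in (c). So the claim holds for $\psi=e_{\bm h}$, and by linearity for all trigonometric polynomials. These are uniformly dense in $\mathcal C$ by the Weierstrass theorem. The claim passes to uniform limits because $M$ is finite and $\|Z'T(\psi)Z\|\le p\max|\psi|$ for all $N$.
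\end{proof}

\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}
\section*{Appendix B : Proofs of Theorems 1 and 2}

\begin{proof}[Proof of Theorem~\ref{thm1}]
We first show that, for every $\psi\in\mathcal C$,
\begin{equation}
A_N(\psi):=Z'T(g)^{-1}T(\psi)T(g)^{-1}Z\;\longrightarrow\;\int_{\Pi^2}\frac\psi{g^2}\,dM. \label{key}
\end{equation}
Put $\Delta=T(g)^{-1}T(\psi)T(g)^{-1}-T(\psi/g^2)$. By \eqref{norm}, $\|\Delta\|$ is bounded in $N$. Write $Z=Z_0+Z_1$, where $Z_0$ keeps the rows of $Z$ indexed by $I_N$ and is zero elsewhere. Then $\|Z_0\|\le\sqrt p$. At most $4qN$ sites of $P_N$ lie outside $I_N$, so assumption (g) gives
\[
\|Z_1\|^2\le4qN\sum_{j=1}^p\frac{\max_{\bm t\in P_N}x_{\bm t,j}^2}{\|\bm x_j\|^2}\to0.
\]
By Lemma~\ref{lem1}, $Z_0'\Delta Z_0=0$. Consequently
\[
A_N(\psi)-Z'T(\psi/g^2)Z=Z'\Delta Z=Z_1'\Delta Z+Z_0'\Delta Z_1\to0,
\]
and Lemma~\ref{lem2}, applied to $\psi/g^2$, proves \eqref{key}.

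Now $g\in\mathcal C$, and $f\in\mathcal C$ by (f) and (h). By \eqref{key}, $A_N(g)=Z'T(g)^{-1}Z$ tends to $\int_{\Pi^2}g^{-1}dM\ge R(\bm0)/\max g$, which is positive definite by (d). Hence, for large $N$, the PBE is well defined and
\[
D_{N^2}(\hat{\bm\beta}_{PBE}-\bm\beta)=A_N(g)^{-1}Z'T(g)^{-1}\bm\epsilon .
\]
This vector has mean zero and covariance matrix
\[
(2\pi)^2A_N(g)^{-1}A_N(f)A_N(g)^{-1}.
\]
Applying \eqref{key} with $\psi=g$ and $\psi=f$ gives \eqref{main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm2}]
The last paragraph of the preceding proof applies to any positive $f,g\in\mathcal C$ once \eqref{key} is known, so it suffices to prove \eqref{key}. By the Weierstrass theorem, there are positive trigonometric polynomials $1/g_k$ converging uniformly to $1/g$. Then $g_k\to g$ uniformly. The proof of \eqref{key} used only \eqref{poly}, (c) and (g), so \eqref{key} holds with each $g_k$ in place of $g$. By \eqref{norm},
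\[
\|T(g_k)^{-1}-T(g)^{-1}\|=\|T(g_k)^{-1}T(g-g_k)T(g)^{-1}\|\le\frac{\max|g-g_k|}{(\min g_k)(\min g)}.
\]
Thus, for fixed $\psi$, the left side of \eqref{key} for $g_k$ converges to that for $g$ as $k\to\infty$, uniformly in $N$. The right sides converge as well, since $\psi/g_k^2\to\psi/g^2$ uniformly. Exchanging the limits in $k$ and $N$ gives \eqref{key} for $g$.
\end{proof}

\section*{References}

\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{2pt}}

\item Amemiya, T. (1973). Generalized least squares with an estimated autocovariance matrix. \emph{Econometrica}, 41, 723--732.

\item Anderson, T. W. (1971). \emph{The Statistical Analysis of Time Series}. Wiley, New York.

\item Engle, R. F. (1974). Specification of the disturbance for efficient estimation. \emph{Econometrica}, 42, 135--146.

\item Ginovyan, M. S. (2026). Asymptotic behavior of the variance of the BLUE for the mean of stationary processes. arXiv:2604.17705.

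\item Grenander, U. and Rosenblatt, M. (1957). \emph{Statistical Analysis of Stationary Time Series}. Wiley, New York.

\item Guinness, J. and Ipsen, I. C. F. (2015). Efficient computation of Gaussian likelihoods for stationary Markov random field models. arXiv:1506.00138.

\item Hirano, T. (2012). Pseudo best estimator by a separable approximation of spatial covariance structures. arXiv:1212.6596.

\item Holevo, A. S. (1971). On asymptotic efficiency of pseudo-best estimators. \emph{Theory of Probability and Its Applications}, 16, 516--527.

\item Ibragimov, I. A. and Rozanov, Y. A. (1978). \emph{Gaussian Random Processes}. Springer, New York.

\item Shaman, P. (1975). An approximate inverse for the covariance matrix of moving average and autoregressive processes. \emph{Annals of Statistics}, 3, 532--538.

\item Yajima, Y. and Matsuda, Y. (2008). Asymptotic properties of the LSE of a spatial regression in both weakly and strongly dependent stationary random fields. CIRJE Discussion Paper, University of Tokyo.

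\end{list}

\end{document}
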